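# A Short Proof of Causal Independence in Symbolic Causal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Darwiche and Pearl's main theorem on symbolic causal networks says that micro theories placed on a directed acyclic graph always form a consistent propositional database in which, once the exogenous propositions are fixed, each node is independent of its non-effects given its direct causes. In this paper, we (1) show, by flipping one truth value, that a satisfiable sentence is consistent with such a database if it entails the micro theory of every node it mentions; (2) obtain both halves of the theorem by substituting into this fact; and (3) apply the same fact to d-separation and to infinite acyclic structures. The proof of the theorem uses only the definitions. It does not order the nodes or construct partial models.

## Introduction

The following database describes a room with a lamp and a window:

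$$\Delta=\begin{array}{lcl}
\mathsf{switch\_up}\wedge\neg\mathsf{ab}&\supset&\mathsf{lamp\_on}\\
\neg\mathsf{switch\_up}&\supset&\neg\mathsf{lamp\_on}\\
\mathsf{lamp\_on}&\supset&\mathsf{bright}\\
\mathsf{daytime}&\supset&\mathsf{bright}.
\end{array}$$

Learning the time of day tells this database nothing about the lamp. Suppose, however, that we replace the last sentence by $\neg\mathsf{daytime}\supset\neg\mathsf{bright}$. The new database concludes that the lamp is off as soon as it learns that night has fallen.

The difference can be seen one truth assignment at a time. In the first database, an assignment that violates the sentences about $\mathsf{bright}$ can always be repaired by flipping $\mathsf{bright}$. In the second, neither value of $\mathsf{bright}$ will do when the lamp is on at night.

Darwiche and Pearl (1994) introduced symbolic causal networks to exclude databases of the second kind. Their main result, Theorem 1, guarantees that every database induced by such a network satisfies the *principle of causal independence*. They state it without proof. We shall prove it in full by making one repair, of the kind just described, in a minimal inconsistent set of micro theories.

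We first recall the definitions. We then give the proof, compare it with earlier arguments, and discuss two applications.

## Networks and Causal Independence

The notions in this section are those of (Darwiche & Pearl 1994).

A **causal structure** $\mathcal G$ is a directed acyclic graph whose nodes are atomic propositions. The parents of a node $p$ are its **direct causes**, its proper descendants are its **effects**, and the nodes other than $p$ and its effects are its **non-effects**. Atoms outside the graph are **exogenous**. We take the set of atoms to be finite until the last application, where this assumption is removed.

An **instantiation** $\hat X$ of a set of atoms $X$ is a conjunction of one literal for each atom in $X$. An **extension** $\mathcal E$ is an instantiation of the exogenous atoms. A **world** is a truth assignment to all atoms.

**Definition 1 (Symbolic Causal Network)** *A symbolic causal network attaches to each node $q$ of a causal structure a set of clauses $\delta_q$, its micro theory, subject to two conditions:*

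1. *Only $q$, its direct causes, and exogenous atoms occur in $\delta_q$.*
2. *Every clause entailed by $\delta_q$ in which $q$ does not occur is valid.*

*The network induces the database $\Delta=\bigcup_q\delta_q$.*

Our opening database is induced by a network. Its first two sentences form the micro theory of $\mathsf{lamp\_on}$ and its last two form that of $\mathsf{bright}$. The roots $\mathsf{switch\_up}$ and $\mathsf{daytime}$ have empty micro theories, and $\mathsf{ab}$ is exogenous. In general, a micro theory need not determine its node, and different micro theories may share exogenous atoms.

**Definition 2 (Conditional Independence)** *For disjoint sets of atoms $X,Y,Z$, a database finds $X$ independent of $Y$ given $Z$ if, whenever $\hat Z\wedge\hat X$ and $\hat Z\wedge\hat Y$ are each consistent with it, so is $\hat Z\wedge\hat Y\wedge\hat X$.*

**Definition 3 (Causal Independence)** *A database $\Delta$ satisfies the principle of causal independence with respect to $\mathcal G$ if*

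*(a) $\Delta$ is consistent; and*

*(b) for each extension $\mathcal E$ consistent with $\Delta$ and each node $p$, the database $\Delta\cup\{\mathcal E\}$ finds $\{p\}$ independent of $Y$ given $Z$, where $Z$ is the set of direct causes of $p$ and $Y$ is the set of its other non-effects.*

## Self-Supporting Sentences

Both parts of Definition 3 ask that some sentence be consistent with $\Delta$. These sentences turn out to share one property.

**Definition 4 (Self-Support)** *A sentence is self-supporting in a symbolic causal network if it entails $\delta_q$ for every node $q$ that it mentions.*

In our example, $\mathsf{bright}$ is self-supporting although it says nothing about its causes. So is $\mathsf{lamp\_on}\equiv\mathsf{switch\_up}$, although it fixes no atom.

**Lemma 1** *Every satisfiable self-supporting sentence $\alpha$ is consistent with the database induced by the network.*

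**Proof.** Otherwise, take a minimal set $S$ of nodes whose micro theories together contradict $\alpha$. It is nonempty because $\alpha$ is satisfiable, so by acyclicity some $q\in S$ has no child in $S$. By minimality, some world satisfies $\alpha$ and every $\delta_r$ with $r\in S\setminus\{q\}$.

This world must violate $\delta_q$. Hence $\alpha$ does not entail $\delta_q$, and so does not mention $q$. By Condition 1, neither does any of these $\delta_r$. The world obtained by flipping $q$ therefore still satisfies $\alpha$ and these $\delta_r$, so it too violates $\delta_q$. But then $\delta_q$ entails the clause that is false at exactly these two worlds. That clause omits $q$ and is not valid, contrary to Condition 2. ∎

**Theorem 1 (Darwiche & Pearl)** *The database $\Delta$ induced by a symbolic causal network satisfies the principle of causal independence with respect to the network's causal structure.*

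**Proof.** For (a), apply Lemma 1 to $\alpha=\mathit{true}$.

For (b), suppose that $\mathcal E\wedge\hat Z\wedge\hat p$ and $\mathcal E\wedge\hat Z\wedge\hat Y$ are each consistent with $\Delta$. Each then entails any micro theory all of whose atoms it fixes. The first fixes the atoms of $\delta_p$. The second fixes the atoms of $\delta_q$ for every $q\in Y\cup Z$, since a parent of a non-effect is a non-effect. Thus

$$\alpha=\mathcal E\wedge\hat Z\wedge\hat Y\wedge\hat p$$

is self-supporting. It is satisfiable because its literals have distinct atoms. By Lemma 1, it is consistent with $\Delta$. ∎

This completes the proof, and we turn to its relation with earlier work. The counterpart of Theorem 1 for argument networks appears, with the proof omitted, in (Darwiche 1993, Theorem 6). Consistency with every extension is proved for structured system descriptions in (Darwiche 1998, Theorem 6), by an induction that adds one leaf at a time. Logical independence is developed further in (Darwiche 1997). We have not had access to the proofs in that article and make no comparison with them.

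The simplest alternative proof we know rests on backtrack-free extension (Dechter & Pearl 1991), to which Darwiche and Pearl point in a footnote. It has four steps:

1. Derive from Condition 2 that every state of a node's parents and of the exogenous atoms allows some value of the node.
2. Show that the nodes have a topological order listing the non-effects of $p$, then $p$, then its effects.
3. Splice two models into a partial assignment on the segment ending at $p$, and check the micro theories of that segment.
4. Extend the assignment node by node, maintaining that all micro theories reached so far are satisfied.

Our proof keeps the use of Condition 2 in Step 1 and the check in Step 3. It dispenses with the order, the partial assignments, and the invariant. Those are needed because the extension procedure must be kept from overwriting the prescribed values, which it achieves by placing them first. Self-support gives this protection directly: *if a model of $\alpha$ violates $\delta_q$, then $\alpha$ does not mention $q$.* Lemma 1 therefore makes no reference to ancestors or effects, and it holds for sentences of any form. A minimal counterexample is still a form of induction, and the earlier argument is also elementary. The saving lies in the objects that one has to build and verify.

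The ingredients have precedents. Repairing a model by one flip is the standard argument for blocked clauses (Kullmann 1999), which Järvisalo, Biere, and Heule (2010) applied to circuit encodings. Choosing a childless node recalls the removal of barren nodes (Shachter 1986). Self-support is an analogue of autarky (Monien & Speckenmeyer 1985). An autarky must satisfy every clause it touches, whereas a self-supporting sentence that mentions $q$ is not thereby answerable for the micro theories of the children of $q$.

Darwiche and Pearl also state a partial converse. It is not needed above, and we include the usual chain-rule argument only so that both of their theorems are proved in one place.

**Theorem 2 (Darwiche & Pearl)** *Suppose that a database $\Delta$ over finitely many atoms satisfies the principle of causal independence with respect to $\mathcal G$ and is consistent with every extension. Then $\Delta$ is equivalent to the database induced by some symbolic causal network on $\mathcal G$.*

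**Proof.** For a node $p$ with direct causes $Z$, put the clause $\neg(\mathcal E\wedge\hat Z\wedge\hat p)$ in $\delta_p$ whenever $\mathcal E\wedge\hat Z$ is consistent with $\Delta$ but $\mathcal E\wedge\hat Z\wedge\hat p$ is not. These clauses follow from $\Delta$ and meet Condition 1. They exclude at most one value of $p$ for each $\mathcal E\wedge\hat Z$. Every world therefore satisfies $\delta_p$ either as it stands or with $p$ flipped, which gives Condition 2.

Now let a world $w$ satisfy every $\delta_p$. List the nodes as $p_1,\dots,p_n$, parents first. Let $\alpha_i$ be the instantiation that $w$ gives to the exogenous atoms and $p_1,\dots,p_i$. By hypothesis, $\alpha_0=\mathcal E$ is consistent with $\Delta$.

Given a model of $\Delta\cup\{\alpha_{i-1}\}$, let $\hat Z$ and $\hat Y$ be its instantiations of the direct causes and the other non-effects of $p_i$. Let $\hat p_i$ be the literal true in $w$. Then $w$ satisfies both $\delta_{p_i}$ and $\mathcal E\wedge\hat Z\wedge\hat p_i$, so this conjunction is consistent with $\Delta$. By independence, so is $\mathcal E\wedge\hat Z\wedge\hat Y\wedge\hat p_i$, which entails $\alpha_i$. By induction, $\alpha_n$ is consistent with $\Delta$; that is, $w$ satisfies $\Delta$. ∎

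## Applications of Self-Support

In this section, $\Delta$ is induced by a symbolic causal network on $\mathcal G$.

**Graphical separation** Let $X,Y,Z$ be disjoint sets of nodes, and let $A$ consist of these nodes and their ancestors. Form an undirected graph $H$ on $A$ by making each node of $A$, together with its parents, into a clique. Lauritzen et al. (1990) proved that $Z$ *d-separates* $X$ from $Y$ exactly when every path from $X$ to $Y$ in $H$ meets $Z$. In that case, $\Delta\cup\{\mathcal E\}$ finds $X$ independent of $Y$ given $Z$, for every extension $\mathcal E$.

To see this, let $X'$ be the set of nodes reachable from $X$ in $H$ without entering $Z$, and let $Y'=A\setminus(X'\cup Z)$. Then $X\subseteq X'$ and $Y\subseteq Y'$, and each clique lies in $X'\cup Z$ or in $Y'\cup Z$. Suppose that $\mathcal E\wedge\hat Z\wedge\hat X$ and $\mathcal E\wedge\hat Z\wedge\hat Y$ each hold in a model of $\Delta$. Read $\hat X'$ from the first model and $\hat Y'$ from the second. For each $q\in A$, one of $\mathcal E\wedge\hat Z\wedge\hat X'$ and $\mathcal E\wedge\hat Z\wedge\hat Y'$ fixes all atoms of $\delta_q$, and so entails it. Their conjunction is thus satisfiable and self-supporting, and Lemma 1 applies.

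Darwiche (1993, Theorem 7) obtains the corresponding result for argument networks through the graphoid axioms. The derivation above adapts the probabilistic argument of Lauritzen et al. and does not need those axioms.

**Infinite structures** Lemma 1 and Theorem 1 hold for any set of atoms and any graph without directed cycles, provided instantiations are read as sets of literals and $\alpha$ as a set of sentences. This covers a process with no first moment, such as $\cdots\to p_{-1}\to p_0$.

Only two uses of propositional compactness are added, both in Lemma 1. First, some finite set of micro theories contradicts $\alpha$, so the minimal set $S$ can be chosen finite. Second, $\delta_q$ is inconsistent with the literals common to the two worlds, and hence with finitely many of them. The negation of their conjunction is the clause that violates Condition 2. The proof of Theorem 1 is unchanged.

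## Conclusion

A symbolic causal network cannot refute a satisfiable sentence that entails the micro theories of the nodes it mentions. We proved this with one flip in a minimal inconsistent set. Logical consistency and causal independence are two instances of this fact, and d-separation is a third.
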